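# Minimum-order functional observers for generic nonlinear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional observer estimates selected target nodes of a network from a set of sensor nodes. Its main attraction is that it can be much smaller than the network. We determine how small it can be when the dynamics are nonlinear. We consider continuous-time networks of scalar nodes with self-links and generic smooth couplings, and smooth time-invariant observers of arbitrary form. The minimum order for tracking the targets exactly is the number of unmeasured nodes that reach a target without crossing a sensor. At an equilibrium, we characterize all orders and pole sets that an observer with a smooth zero-error invariant graph can have. Arbitrarily fast local convergence requires exactly as many states as the smallest union of sensor catchments that covers the targets, where a sensor's catchment consists of the unmeasured nodes that reach it without crossing another sensor. Observers that only converge along one bounded trajectory obey a lower bound in terms of Hausdorff dimension. The answers can differ from the linear ones by a factor proportional to the network size.

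---

Estimating a few variables of a large network should not require a model of all the others. For linear systems this idea goes back to Luenberger [2], who showed that one linear function of the state can be estimated by an observer whose order is the observability index minus one. The search for smaller functional observers has continued since [3, 4]. Fernando [5] recently found the minimum order for linear systems when the estimated functionals are fixed in advance and all poles must be assignable.

Montanari, Duan, Aguirre, and Motter [1] brought this problem to large networks. They gave a graph criterion for functional observability and an algorithm that selects auxiliary nodes to be estimated along with the targets. Their optimality statement concerns linear dynamics and observers that estimate individual nodes. They also applied the algorithm to a nonlinear epidemic model, and left open the question of optimality guarantees for nonlinear networks.

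The nonlinear literature explains when reconstruction is possible [6, 7] and provides full-state observers [8]. Kravaris and Venkateswaran [9] noted that a functional observer with fewer states than there are unmeasured variables may fail to exist, and found existence conditions for observers with linear error dynamics. Kravaris [10] obtained low-order observers in input–output form, but these involve derivatives of the measurements. We know of no earlier result that gives the minimum order over all smooth state-space observers for generic nonlinear systems.

The difficulty lies in the lower bound. The states of an observer can be arbitrary functions of the network state, and its equations need not respect the graph. A lower bound must exclude every way of compressing variables or cancelling their influence. Linearization cannot do this, because linear systems admit many such cancellations.

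This paper shows that, for generic smooth couplings on a graph with self-links, these freedoms give no reduction in order. First, we prove a sharp lower bound for exact tracking, and a dimension bound for asymptotic tracking. Second, we solve the minimum-order and pole-assignment problems at equilibria in terms of the graph and the spectra of its subnetworks. Third, we reduce the joint choice of sensors and an exactly tracking observer to a minimum cut problem.

The proofs use jet transversality, a standard tool in generic systems theory [11–13], and linear algebra of differentials over function fields, as in [14]. The new step is a finite obstruction, attached to a single link, that applies to all observers of all orders.

## Results

**Nonlinear networks and their observers.** Consider a directed graph on $\mathcal X=\{1,\dots,n\}$, $n\ge2$, in which every node has a self-link. Let $\mathcal N_i\ni i$ be the set of nodes with a link to $i$. The network is

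$$
\dot x_i=f_i(x_{\mathcal N_i}),\qquad y=x_{\mathcal S},\qquad z=x_{\mathcal T},\qquad x\in\mathbb R^n. \tag{1}
$$

The sensor set $\mathcal S$ has $q$ elements. The target set $\mathcal T$ is nonempty and disjoint from $\mathcal S$. Smooth means $C^\infty$ throughout. An *observer of order* $\nu$ is any system

$$
\dot w=g(w,y),\qquad \hat z=h(w,y),\qquad w\in\mathbb R^\nu, \tag{2}
$$

with $g$ and $h$ smooth on an open set.

We call (2) *exact at* $x^0$ if there is a smooth map $T$ such that, near $x^0$,

$$
T'(x)f(x)=g(T(x),x_{\mathcal S}),\qquad x_{\mathcal T}=h(T(x),x_{\mathcal S}). \tag{3}
$$

The graph $w=T(x)$ is then invariant and the error vanishes on it. This is the definition of a functional observer in [9], and it extends Luenberger's. If $x^0$ is an equilibrium, the *poles* of the observer are the eigenvalues of $N=\partial g/\partial w$ at $(T(x^0),x^0_{\mathcal S})$.

We treat three classes of smooth models:

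- *General:* $f_i$ is any function of $x_{\mathcal N_i}$.
- *Pairwise:* $f_i=\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j)$.
- *Uniform:* $f_i=\varphi(x_i)+\sum_{j\in\mathcal N_i\setminus\{i\}}a_{ij}\psi(x_i,x_j)$, with fixed nonzero weights $a_{ij}$.

Our genericity assumption is that $f$ is *regular*. This is a condition on a finite Taylor polynomial of $f$ (Supporting Information, Definition 2). It does not refer to the sensors, the targets, or the observer.

**Theorem 1 (Regularity is generic).** *There is an integer $D'$, depending only on $n$, with the following property. Take any model in one of the three classes, and add to each of its defining functions a polynomial of degree at most $D'$ in the same arguments. For Lebesgue-almost every choice of coefficients, the resulting model is regular at every point in the general and pairwise classes, and at every point with distinct coordinates in the uniform class. Regularity on a compact set persists under $C^{D'}$-small perturbations within the class.*

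**Minimum order for tracking.** For $\mathcal Y\subseteq\mathcal X$, the *catchment* $\mathcal U(\mathcal Y)$ is the set of unmeasured nodes that have a path to $\mathcal Y$ on which no node, except possibly the last, is a sensor. Paths of length zero count, so $\mathcal T\subseteq\mathcal U(\mathcal T)$. Put

$$
\nu_{\rm tr}=|\mathcal U(\mathcal T)|.
$$

Every predecessor of a node in $\mathcal U(\mathcal T)$ either lies in that set or is measured. The *replica*

$$
\dot w=f_{\mathcal U(\mathcal T)}(w,y),\qquad \hat z=w_{\mathcal T} \tag{4}
$$

is therefore an exact observer of order $\nu_{\rm tr}$. It is a response system in the sense of Pecora and Carroll [15]. The next theorem shows that its order is minimal. It assumes neither (3) nor any continuity of the observer's initialization as a function of $x(0)$.

Let $\pi$ be the projection onto the $\nu_{\rm tr}+q$ coordinates in $\mathcal U(\mathcal T)\cup\mathcal S$, and let $\dim_H$ denote Hausdorff dimension.

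**Theorem 2 (Lower bound for all smooth observers).** *Let $f$ be regular on an open set $\mathcal O$, and consider the joint system (1)–(2) on an open set $\mathcal D\subseteq\mathcal O\times\mathbb R^\nu$. Let $\Gamma$ be the set of initial conditions for which $\hat z=z$ throughout the forward interval of existence in $\mathcal D$. Then*

$$
\dim_H\pi(\Gamma)\le\nu+q. \tag{5}
$$

*In particular:*

*(a) If the states $x$ for which some $(x,w)$ lies in $\Gamma$ have positive Lebesgue measure, then $\nu\ge\nu_{\rm tr}$. The replica (4) attains this bound.*

*(b) If one solution stays in a compact subset of $\mathcal D$ and $\hat z(t)-z(t)\to0$, then $\nu\ge\dim_H\pi(\Omega)-q$, where $\Omega$ is the $\omega$-limit set of $x(t)$.*

The idea of the proof is as follows. Suppose that $(w,y)$ determines an unmeasured variable $x_i$ but not its predecessor $x_j$. There is then a curve of network states along which $w,y,x_i$ are constant and $x_j$ varies. By (2), each time derivative of $x_i$ is a polynomial in the time derivatives of $y$, with coefficients that are constant on this curve. The derivatives of orders $2,\dots,n$ thus impose $n-1$ identities on a curve with only $n-2$ free component functions. For generic $f$, finitely many constants cannot make up the difference. The observer must therefore determine $x_j$, and the argument repeats until it meets a sensor.

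**Minimum order and assignable poles.** The replica has no gain to adjust, so it may converge slowly or not at all. The usual remedy is to compare a sensor's signal with a prediction of it. We show that an observer can use a sensor in this way only if it reconstructs that sensor's whole catchment.

For $\mathcal J\subseteq\mathcal S$, define

$$
\mathcal W_{\mathcal J}=\mathcal U(\mathcal T)\cup\mathcal U(\mathcal J),\qquad
\mathcal Q_{\mathcal J}=\mathcal U(\mathcal T)\setminus\mathcal U(\mathcal J).
$$

If the sensors in $\mathcal J$ are used for correction, then $\mathcal W_{\mathcal J}$ is the set to be reconstructed and $\mathcal Q_{\mathcal J}$ is the part left uncorrected. At an equilibrium $x^*$, let $A=f'(x^*)$. Let $\chi_{\mathcal Q}$ be the characteristic polynomial of the principal submatrix $A_{\mathcal Q\mathcal Q}$, with $\chi_\emptyset=1$.

**Theorem 3 (All orders and all poles).** *Let $f$ be regular at an equilibrium $x^*$, and let $\chi$ be a monic real polynomial of degree $\nu$. There is an observer of order $\nu$, exact at $x^*$, with $\det(\lambda I-N)=\chi(\lambda)$ if and only if some $\mathcal J\subseteq\mathcal S$ satisfies*

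$$
|\mathcal W_{\mathcal J}|\le\nu\qquad\text{and}\qquad \chi_{\mathcal Q_{\mathcal J}}\ \text{divides}\ \chi. \tag{6}
$$

*Consequently, the minimum order of an exact observer with all poles in $\operatorname{Re}\lambda<-\alpha$ is*

$$
\min\bigl\{|\mathcal W_{\mathcal J}|:\ \text{all roots of }\chi_{\mathcal Q_{\mathcal J}}\text{ satisfy }\operatorname{Re}\lambda<-\alpha\bigr\}. \tag{7}
$$

The minimum of an empty set is $\infty$. The case $\alpha=0$ gives the minimum order of an exponentially stable exact observer. For large $\alpha$, the set $\mathcal Q_{\mathcal J}$ must be empty, and (7) depends only on the graph:

$$
\nu_{\rm fast}=\min\bigl\{|\mathcal U(\mathcal J)|:\ \mathcal J\subseteq\mathcal S,\ \mathcal T\subseteq\mathcal U(\mathcal J)\bigr\}. \tag{8}
$$

This number is finite exactly when every target has a path to a sensor. For graphs with self-links, that is the criterion for structural functional observability in [1].

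Formula (8) remains valid without exactness. Say that (2) has *rate* $\alpha>0$ at $x^*$ if there is a point $w^*$ with $g(w^*,x^*_{\mathcal S})=0$ such that:

1. All eigenvalues of $N=\partial g/\partial w$ at $(w^*,x^*_{\mathcal S})$ have real part less than $-\alpha$.
2. For some constant $c$ and some neighborhood of $(x^*,w^*)$, every solution that stays in the neighborhood during $[0,t]$ satisfies $|\hat z(t)-z(t)|\le ce^{-\alpha t}$.

**Theorem 4 (Arbitrarily fast observers).** *Let $f$ be regular at an equilibrium $x^*$. Observers of order $\nu$ and rate $\alpha$ exist for every $\alpha>0$ if and only if $\nu\ge\nu_{\rm fast}$.*

The observer, the constant, and the neighborhood may all depend on $\alpha$.

**Observers away from equilibrium.** For analytic systems, the uncorrected part of an observer can be identified along trajectories of any kind.

**Theorem 5 (Small observers reproduce an uncorrected replica).** *Let $f$ be regular at $x^0$, let (2) be exact at $x^0$, and let $f,g,h,T$ be real analytic. There are a set $\mathcal J\subseteq\mathcal S$ with $|\mathcal W_{\mathcal J}|\le\nu$ and a ball $\mathcal B$ around $x^0$ with the following property. Write $\mathcal Q=\mathcal Q_{\mathcal J}$. Let $x(t)$ solve (1), and let $\tilde x(t)$ agree with $x(t)$ outside $\mathcal Q$ and satisfy $\dot{\tilde x}_{\mathcal Q}=f_{\mathcal Q}(\tilde x)$, with $\tilde x(0)\in\mathcal B$. Then the observer started at $T(\tilde x(0))$ and driven by $y(t)=x_{\mathcal S}(t)$ produces*

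$$
\hat z(t)=\tilde x_{\mathcal T}(t)
$$

*for as long as these solutions exist.*

If $\nu<\nu_{\rm fast}$, then $\mathcal Q$ contains a target. From these initial states, the observer makes exactly the same error as a replica of $\mathcal Q$ with no correction. If the replica's target coordinates fail to synchronize with the network, the observer fails to converge.

**Comparison with linear dynamics.** The following examples have regular dynamics and one target.

On the complete graph, $\nu_{\rm tr}=n-q$. Thus, when no sparsity is imposed, a generic nonlinear system has no exact functional observer with fewer states than there are unmeasured variables. The possibility noted in [9] is the generic case.

Next, take a directed ring of $m$ unmeasured nodes, each linked to its own sensor, so that $n=2m$. The linearization at an equilibrium has observability index two. By Luenberger's theorem it has a functional observer of order one with any prescribed pole. For the nonlinear network,

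$$
\nu_{\rm tr}=\nu_{\rm fast}=n/2 .
$$

The gap is therefore proportional to $n$ even on graphs of bounded degree.

Finally, let every sensor receive links from the target and from the same $m$ other unmeasured nodes, with no further links except self-links and with $q\ge1$. Then $\nu_{\rm tr}=1$ and $\nu_{\rm fast}=m+1$. Every exact observer of order at most $m$ at an equilibrium has the target's diagonal Jacobian entry as a pole, however many such sensors are installed.

**Sensor placement.** Reference [1] also asks where to place sensors so as to reduce the observer order, and treats this bi-level problem heuristically. For regular nonlinear dynamics, its tracking version has an exact solution. Write $\mathcal N(\mathcal Z)=\bigcup_{i\in\mathcal Z}\mathcal N_i$.

**Corollary 1.** *Let $f$ be regular near $x^0$, and fix $\mathcal T$.*

*(a) Some placement of at most $q$ sensors outside $\mathcal T$ admits an observer of order at most $\nu$ that is exact at $x^0$ if and only if some $\mathcal Z\supseteq\mathcal T$ satisfies $|\mathcal Z|\le\nu$ and $|\mathcal N(\mathcal Z)\setminus\mathcal Z|\le q$.*

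*(b) For any rational sensor price $\beta>0$, the minimum of $\nu+\beta q$ over all such placements and exact observers is computable in polynomial time. No convergence rate is imposed here.*

*(c) For given sensors, computing $\nu_{\rm fast}$ takes polynomial time for one target and is NP-hard in general.*

## Discussion

For regular dynamics, the order needed for exact tracking falls below $n-q$ only when some unmeasured nodes have no sensor-free path to a target. This supports the strategy of [1]: some minimum-order observer always estimates a set of individual nodes. It also changes the rule for choosing those nodes. A linear design can omit a node by cancelling its influence against the derivative of a measurement. For regular nonlinear dynamics, that cancellation is unavailable.

On an undirected graph, $\nu_{\rm tr}$ is the total size of the components containing targets after the sensors are deleted. Under random sensor placement it is therefore the size of a union of site percolation clusters. One sensor makes a connected network structurally observable, but a small exact observer requires enough sensors to cut the targets off from most of the network.

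The results have three limits.

First, they are generic. Models with special algebraic structure, such as linear models or the reactor in [9], can have smaller observers. Theorem 1 shows that an arbitrarily small perturbation removes any advantage over our bounds within the three model classes. Regularity involves derivatives of high order, and we give no efficient test for a specified model.

Second, the bounds concern smooth continuous-time observers whose error vanishes or tends to zero. They do not cover a fixed error tolerance, delays, or nonsmooth differentiators [16].

Third, the matching convergent observers are constructed near equilibria. Away from equilibria we prove the minimum order for tracking and necessary conditions for convergence. Whether $\nu_{\rm fast}$ states suffice for fast convergence on a given attractor is not settled here.

## Methods

**Properties of catchments.** We use two consequences of the definition.

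(G1) If $i\in\mathcal U(\mathcal Y)\cup\mathcal Y$, then $\mathcal N_i\subseteq\mathcal U(\mathcal Y)\cup\mathcal S$. In particular, no link leads from $\mathcal Q_{\mathcal J}$ to $\mathcal U(\mathcal J)\cup\mathcal J$.

(G2) Every node of $\mathcal Q_{\mathcal J}$ has a path to a target inside $\mathcal Q_{\mathcal J}$. Indeed, it has a sensor-free path to a target, and by (G1) this path cannot enter $\mathcal U(\mathcal J)$.

It follows that $\mathcal Q_{\mathcal J}=\emptyset$ if and only if $\mathcal T\subseteq\mathcal U(\mathcal J)$, and in that case $\mathcal W_{\mathcal J}=\mathcal U(\mathcal J)$.

**Observer design.** We prove sufficiency in Theorem 3 by applying the standard reduced-order construction [2] to a subnetwork. Let $\mathcal J$ satisfy (6), and write $\mathcal W=\mathcal W_{\mathcal J}$, $\mathcal Q=\mathcal Q_{\mathcal J}$, and $\mathcal U=\mathcal U(\mathcal J)$. Split $w=(w_1,w_2)$ into blocks of sizes $|\mathcal W|$ and $\nu-|\mathcal W|$. For constant gain matrices, set

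$$
\hat x_{\mathcal W}=w_1+L_1y_{\mathcal J},\qquad \eta=w_2+L_2y_{\mathcal J},\qquad \hat z=\hat x_{\mathcal T},
$$

$$
\begin{aligned}
\dot w_1&=f_{\mathcal W}(\hat x_{\mathcal W},y)-L_1f_{\mathcal J}(\hat x_{\mathcal W},y)-G_1\eta,\\
\dot w_2&=-L_2f_{\mathcal J}(\hat x_{\mathcal W},y)-G_2\eta .
\end{aligned}
$$

These equations are well defined by (G1). They satisfy (3) with $T(x)=(x_{\mathcal W}-L_1x_{\mathcal J},\,-L_2x_{\mathcal J})$, and

$$
N=\begin{bmatrix}A_{\mathcal W\mathcal W}&0\\0&0\end{bmatrix}
-\begin{bmatrix}L_1&G_1\\L_2&G_2\end{bmatrix}
\begin{bmatrix}A_{\mathcal J\mathcal W}&0\\0&I\end{bmatrix}.
$$

Since $A_{\mathcal U\mathcal Q}=0$ and $A_{\mathcal J\mathcal Q}=0$, the matrix $N$ is block triangular. One diagonal block is $A_{\mathcal Q\mathcal Q}$. The other is an arbitrary output injection for the pair

$$
\bigl(\operatorname{diag}(A_{\mathcal U\mathcal U},0),\ \operatorname{diag}(A_{\mathcal J\mathcal U},I)\bigr).
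$$

This pair is observable. Otherwise, $A_{\mathcal J\mathcal U}$ would annihilate an eigenvector of $A_{\mathcal U\mathcal U}$. Padding that vector with zeros would give an eigenvector of the subnetwork $\mathcal U\cup\mathcal J$ that vanishes on $\mathcal J$. This contradicts property (O) in the definition of regularity. By pole placement, the second block can be given the characteristic polynomial $\chi/\chi_{\mathcal Q}$. ∎

**Sensor placement algorithm.** We prove Corollary 1.

For (a), an exact observer has order at least $|\mathcal U(\mathcal T)|$ by Theorem 2(a), applied on a domain where (3) holds. By (G1), the set $\mathcal Z=\mathcal U(\mathcal T)$ then has the stated properties. Conversely, place sensors on $\mathcal N(\mathcal Z)\setminus\mathcal Z$. Then $\mathcal U(\mathcal T)\subseteq\mathcal Z$, and (4) is the required observer.

For (b), we must minimize

$$
\beta|\mathcal N(\mathcal Z)|-(\beta-1)|\mathcal Z|\qquad\text{over }\mathcal Z\supseteq\mathcal T.
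$$

If $\beta\le1$, this is increasing in $\mathcal Z$, so $\mathcal Z=\mathcal T$ is optimal. If $\beta>1$, it is a closure problem [17]. Make two copies $i',i''$ of each node, and add these arcs:

- from a source to $i'$, with capacity $\infty$ for targets and $\beta-1$ otherwise;
- from $i'$ to $j''$ for each $j\in\mathcal N_i$, with capacity $\infty$;
- from each $j''$ to a sink, with capacity $\beta$.

For a finite cut, the first copies on the source side form a set $\mathcal Z\supseteq\mathcal T$. The cheapest cut with a given $\mathcal Z$ has capacity $(\beta-1)(n-|\mathcal Z|)+\beta|\mathcal N(\mathcal Z)|$. A minimum cut therefore solves the problem.

For (c), a single target is covered by the catchment of a single sensor, so one backward search from each sensor suffices. For hardness, take an instance of set cover. Make each element a target. For each available set, create a sensor that receives links from the elements of that set and from one new unmeasured node. Add all self-links. Then $\nu_{\rm fast}$ equals $|\mathcal T|$ plus the size of a minimum cover. ∎

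# Supporting Information

**Notation.** For a vector field $F$ in variables $\xi$, write $L_F=\sum_lF_l\,\partial/\partial\xi_l$. All fields have characteristic zero. A smooth function is evaluated on formal power series by substituting them into its Taylor series at their constant term.

## 1. Regular dynamics

Give the variable $Y_{l,a}$ weight $a$, where $l$ ranges over $n-1$ nodes and $a\ge1$. Let $\kappa$ be the total number of coefficients in general polynomials $P_2,\dots,P_n$ in these variables, where $P_k$ has weight at most $k$. Set

$$
M=\kappa+3,\qquad D=M+n-2 .
$$

Let $\mathcal P$ be the linear space of polynomial vector fields $F(\xi)$ of degree at most $D$ whose monomials are restricted as follows. In the general class, $F_i$ involves only $\xi_{\mathcal N_i}$. In the other two classes, $F_i$ involves only monomials $\xi_i^a\xi_j^b$ with $j\in\mathcal N_i$. Write $\mathcal P(K)$ when the coefficients lie in $K$. The Taylor polynomial $j^Df(x)$ of $\xi\mapsto f(x+\xi)$ belongs to $\mathcal P(\mathbb R)$.

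A matrix $A$ with the sparsity pattern of the graph has *property (O)* if, for every nonempty $\mathcal Z\subseteq\mathcal X$:

- the matrix $A_{\mathcal Z\mathcal Z}$ has distinct eigenvalues;
- it is observable from the coordinates in $\mathcal Y\subseteq\mathcal Z$ whenever every node of $\mathcal Z$ has a path to $\mathcal Y$ inside $\mathcal Z$.

**Definition 1.** A vector field $F\in\mathcal P(K)$ is *exceptional* if it has one of the following types.

*Type I.* For some link $j\to i$ with $j\ne i$, we have $F_i(0)\neq0$, and there are polynomials $P_k$ over $K$ of weight at most $k$ and a curve $\gamma\in K[\sigma]^n$ of degree less than $M$ such that

$$
\gamma(0)=0,\qquad \gamma_i=0,\qquad \gamma_j=\sigma,
$$

and, for $k=2,\dots,n$,

$$
(L_F^k\xi_i)(\gamma)\equiv P_k\Bigl(\bigl((L_F^a\xi_l)(\gamma)\bigr)_{l\ne i,\ 1\le a\le k}\Bigr)\pmod{\sigma^M}. \tag{9}
$$

*Type II.* For some link $j\to i$ with $j\ne i$, we have $F_j(0)\ne0$ and $(L_F^k\xi_i)(0)=0$ for $k=1,\dots,n+1$.

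*Type III.* $F(0)=0$ and $F'(0)$ fails property (O).

Type I is the obstruction described after Theorem 2. Type II and condition (R2) below handle stationary nodes. They are finite-order counterparts of conditions used by Joly [7, Propositions 3.3 and 3.1]; see also [13].

**Lemma 1.** *Let $k\ge2$, let $\psi$ be a polynomial, and obtain $\tilde F$ from $F$ by adding $\xi_m^{k-1}\psi$ to $F_i$. For $1\le a\le k$, modulo $\xi_m$,*

$$
L_{\tilde F}^a\xi_l-L_F^a\xi_l\equiv
\begin{cases}(k-1)!\,F_m^{k-1}\psi,&(a,l)=(k,i),\\0,&\text{otherwise.}\end{cases}
$$

*Proof.* Put $\Delta=\xi_m^{k-1}\psi\,\partial/\partial\xi_i$ and expand $(L_F+\Delta)^a\xi_l$ into words. In a word containing $\Delta$, the last application of $\Delta$ produces a multiple of $\xi_m^{k-1}$. Each later application of $L_F$ lowers the power of $\xi_m$ by at most one. The word can therefore be nonzero modulo $\xi_m$ only if it is $L_F^{k-1}\Delta$, so that $a=k$. Since $\Delta\xi_l=0$ for $l\neq i$, we also need $l=i$. Finally, $L_F^{k-1}(\xi_m^{k-1}\psi)\equiv(k-1)!F_m^{k-1}\psi$. ∎

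**Lemma 2.** *There is an algebraic set $\Sigma\subset\mathcal P$, defined over $\mathbb Q$ and of codimension at least $n+1$, whose equations are satisfied by every exceptional vector field over every field of characteristic zero.*

*Proof.* It suffices to treat each type and each link separately and take the union.

For type I, single out the following part of $F_i$:

$$
\sum_{k=2}^n\xi_i^{k-1}\psi_k(\xi_j),\qquad \deg\psi_k<M .
$$

Its $(n-1)M$ coefficients are distinct coordinates of $\mathcal P$. Regard $\gamma$, the polynomials $P_k$, and all other coordinates of $F$ as parameters.

Apply Lemma 1 with $m=i$, recalling that $\gamma_i=0$. The $k$th congruence in (9) does not involve $\psi_{k'}$ for $k'>k$. It involves $\psi_k$ only through the term

$$
(k-1)!\,F_i(\gamma)^{k-1}\psi_k(\sigma)
$$

on the left. The factor $F_i(\gamma)$ involves none of the $\psi_k$, and it is invertible modulo $\sigma^M$ because $F_i(0)\ne0$. Hence (9) determines $\psi_2,\dots,\psi_n$ successively. Their coefficients are fixed polynomials over $\mathbb Q$ in the parameters and $1/F_i(0)$.

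All vector fields of type I for this link thus lie in the image of one rational map over $\mathbb Q$. The number of parameters is

$$
\dim\mathcal P-(n-1)M+(n-2)(M-1)+\kappa=\dim\mathcal P-n-1 .
$$

The Zariski closure of the image has at most this dimension. Its equations vanish identically after composition with the rational map, so they hold over every field.

For type II, the equation with $k=1$ fixes the constant term of $F_i$. By Lemma 1 with $m=j$, the equations with $k=2,\dots,n+1$ successively determine the coefficients of $\xi_j^{k-1}$ in $F_i$. These are polynomials in the remaining coefficients and $1/F_j(0)$. The Zariski closure again has codimension at least $n+1$.

For type III, we use Lin's theorem [18]: a structured pair is generically observable if every node has a path to an output and the graph has no dilation. Self-links exclude dilations in every induced subgraph. They also allow diagonal matrices with distinct entries. Failure of (O) is thus a proper algebraic condition on $F'(0)$. Together with the $n$ independent equations $F(0)=0$, it has codimension at least $n+1$. ∎

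Fix the set $\Sigma$ constructed in this proof.

**Definition 2.** The model $f$ is *regular at* $x$ if both of the following hold.

(R1) $j^Df(x)\notin\Sigma$.

(R2) If a nonempty set $\mathcal Z$ satisfies $\mathcal N(\mathcal Z)=\mathcal Z$ and $f_{\mathcal Z}(x)=0$, then $\partial f_{\mathcal Z}/\partial x_{\mathcal Z}$ is invertible at $x$.

**Proof of Theorem 1.** Take $D'=n^2(D+1)$, and let $\theta$ be the vector of perturbation coefficients. In the general and pairwise classes, the affine map $\theta\mapsto j^Df_\theta(x)$ is onto $\mathcal P(\mathbb R)$ for every $x$.

In the uniform class, restrict to points $x$ with distinct coordinates. The points $x_i$ are distinct, and so are the pairs $(x_i,x_j)$. Polynomials of degree $D'$ can interpolate arbitrary Taylor polynomials of degree $D$ at $n^2$ distinct points. The map is therefore onto in this case too.

Thus $(x,\theta)\mapsto j^Df_\theta(x)$ is a submersion. The real points of $\Sigma$ form a finite union of submanifolds of codimension at least $n+1$. Their preimages have dimension at most $\dim\theta-1$, so their projections to the $\theta$-space are null. This proves (R1) for almost every $\theta$.

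For each $\mathcal Z$ in (R2), the map $(x_{\mathcal Z},\theta)\mapsto f_{\theta,\mathcal Z}(x_{\mathcal Z})$ is also a submersion, with the same restriction in the uniform class. By parametric transversality, zero is a regular value of $f_{\theta,\mathcal Z}$ for almost every $\theta$. This proves (R2).

The Taylor polynomials that violate (R1) or (R2) form a closed set. This gives persistence on compact sets. ∎

## 2. What an observer must reconstruct

We work with formal power series so that one argument covers smooth invariant graphs, fractal invariant sets, and sequences of increasingly fast observers.

Let $\Bbbk\supseteq\mathbb R$ be a field, let $R=\Bbbk[[s_1,\dots,s_e]]$, and let $K$ be the fraction field of $R$. For $a\in K$, write $da\in K^e$ for its gradient with respect to $s$.

**Definition 3.** A *formal solution of order $\nu$ at* $x^0\in\mathbb R^n$ consists of:

- vectors $x\in R^n$ and $w\in R^\nu$, with constant terms $x^0$ and $w^0$;
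- formal series $g,h$ over $\Bbbk$, centered at $(w^0,x^0_{\mathcal S})$;
- a derivation $a\mapsto\dot a=\sum_mv_m\,\partial a/\partial s_m$, with $v_m\in R$.

With $y=x_{\mathcal S}$, these must satisfy

$$
\dot x=f(x),\qquad \dot w=g(w,y),\qquad x_{\mathcal T}=h(w,y).
$$

An exact observer gives a formal solution with $s=x-x^0$ and $w=T(x)$.

For the rest of this section, fix a formal solution at a point where $f$ is regular. Define

$$
E=\bigl\{a\in K:\ da\in\operatorname{span}_K\{dw_1,\dots,dw_\nu,\ dx_l\ (l\in\mathcal S)\}\bigr\}.
$$

This is a field. It represents the quantities that the observer state and the measurements determine locally. By the chain rule, a power series evaluated on elements of $E\cap R$ lies in $E$. In particular, $E$ contains the components of $g(w,y)$ and $x_{\mathcal T}$.

Call $\mathcal I\subseteq\mathcal S$ *sufficient* if

$$
\dot a\in E+\sum_{l\in\mathcal I}E\,\dot x_l\qquad\text{for every }a\in E. \tag{10}
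$$

**Lemma 3.** *The set $\mathcal S$ is sufficient. Moreover, for each $b\in K\setminus E$, some $K$-linear combination $\delta$ of the derivations $\partial/\partial s_m$ satisfies $\delta E=0$ and $\delta b=1$.*

*Proof.* Choose $b_1,\dots,b_\rho$ among the components of $(w,y)$ so that their gradients form a basis of the span defining $E$. Extend this list by some of the $s_m$ until $db_1,\dots,db_e$ is a basis of $K^e$. Let $\delta_1,\dots,\delta_e$ be the dual derivations, so that $\delta_mb_{m'}$ is $1$ for $m=m'$ and $0$ otherwise.

Each commutator $[\delta_m,\delta_{m'}]$ is a combination of the $\partial/\partial s_k$ that annihilates all of $b_1,\dots,b_e$. It is therefore zero. Also,

$$
da=\sum_m(\delta_ma)\,db_m ,
$$

so $E$ is the common kernel of the $\delta_m$ with $m>\rho$. By commutativity, $\delta_mE\subseteq E$ for every $m$.

For $a\in E$, we obtain $\dot a=\sum_{m\le\rho}(\delta_ma)\dot b_m$, with coefficients in $E$. Each $\dot b_m$ here is either a component of $g(w,y)$ or $\dot x_l$ for a sensor $l$. This proves that $\mathcal S$ is sufficient.

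If $b\notin E$, choose $m>\rho$ with $\delta_mb\ne0$, and set $\delta=(\delta_mb)^{-1}\delta_m$. ∎

**Lemma 4.** *If $\mathcal I$ is sufficient, $i\notin\mathcal I$, and $x_i\in E$, then $x_j\in E$ for every $j\in\mathcal N_i$.*

*Proof.* Let

$$
F(\xi)=\sum_{|\beta|\le D}\frac{(\partial^\beta f)(x)}{\beta!}\,\xi^\beta\in\mathcal P(K).
$$

Its coefficients lie in $R$, and setting $s=0$ gives $j^Df(x^0)$. If $F$ were exceptional, it would satisfy the equations of $\Sigma$ by Lemma 2. Setting $s=0$ in those equations would contradict (R1). Hence $F$ is not exceptional.

*Case 1: $\dot x_i=0$.* Then $(L_F^k\xi_i)(0)=x_i^{(k)}=0$ for $1\le k\le n+1$. Since $F$ is not of type II, we have $\dot x_j=F_j(0)=0$ for all $j\in\mathcal N_i$. Repeating this argument gives $f_{\mathcal Z}(x_{\mathcal Z})=0$, where $\mathcal Z$ is the set of all nodes with a path to $i$.

By (R2), the matrix $(\partial f_{\mathcal Z}/\partial x_{\mathcal Z})(x)$ has an invertible constant term. Differentiating $f_{\mathcal Z}(x_{\mathcal Z})=0$ with respect to $s$ gives $dx_{\mathcal Z}=0$. Thus $x_j\in E$ for all $j\in\mathcal Z\supseteq\mathcal N_i$.

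*Case 2: $\dot x_i\ne0$.* Repeated use of (10) gives

$$
x_i^{(k)}=P_k\bigl((x_l^{(a)})_{l\in\mathcal I,\ 1\le a\le k}\bigr), \tag{11}
$$

where $P_k$ has coefficients in $E$ and weight at most $k$. Indeed, differentiating either a coefficient or a variable raises the weight by at most one.

Suppose that $x_j\notin E$ for some $j\in\mathcal N_i$. By Lemma 3, choose $\delta$ with $\delta E=0$ and $\delta x_j=1$. The map

$$
\operatorname{Exp}:K\to K[[\sigma]],\qquad \operatorname{Exp}(a)=\sum_{m\ge0}\frac{\delta^ma}{m!}\,\sigma^m,
$$

is a ring homomorphism that fixes $E$. Put $\gamma=\operatorname{Exp}(x)-x$. Then $\gamma(0)=0$, $\gamma_i=0$, and $\gamma_j=\sigma$.

For every function $u$ that is smooth near $x^0$,

$$
\operatorname{Exp}(u(x))=\sum_\beta\frac{(\partial^\beta u)(x)}{\beta!}\,\gamma^\beta. \tag{12}
$$

To verify this, denote either side by $\Psi_u$. Both sides have constant term $u(x)$. By the chain rule, both satisfy $d\Psi_u/d\sigma=\sum_l\Psi_{\partial_lu}\,d\gamma_l/d\sigma$. Their coefficients therefore agree by induction on the power of $\sigma$, for all $u$ simultaneously.

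Apply (12) to the $a$th Lie derivative along $f$ of the $l$th coordinate function, for $a\le n$. Its Taylor coefficients of degree less than $M$ involve derivatives of $f$ only up to order $M+a-2\le D$. Hence

$$
\operatorname{Exp}(x_l^{(a)})\equiv(L_F^a\xi_l)(\gamma)\pmod{\sigma^M}.
$$

Now apply $\operatorname{Exp}$ to (11) and truncate $\gamma$ modulo $\sigma^M$. The coefficients of $P_k$ are unchanged and $i\notin\mathcal I$, so we obtain (9). Since $F_i(0)=\dot x_i\ne0$, the vector field $F$ is of type I. This is a contradiction. ∎

Lemma 4 also applies when $i$ is a sensor outside $\mathcal I$. This is what restricts the use of sensors for correction.

**Proposition 1.** *There is a set $\mathcal J\subseteq\mathcal S$ with the following properties, where $\mathcal W=\mathcal W_{\mathcal J}$ and $\mathcal I=\mathcal S\setminus\mathcal J$.*

*(a) The Jacobian of $x_{\mathcal W\cup\mathcal S}$ with respect to $s$ has rank at most $\nu+q$ over $K$.*

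*(b) On the space with coordinates $(x_{\mathcal W\cup\mathcal S},w)$, consider the vector fields*

$$
X_0=\sum_{i\in\mathcal W\cup\mathcal J}f_i\frac{\partial}{\partial x_i}+\sum_{k=1}^\nu g_k\frac{\partial}{\partial w_k},
\qquad X_l=\frac{\partial}{\partial x_l}\quad(l\in\mathcal I).
$$

*If a power series $u$ in these coordinates vanishes on the formal solution, then so do $X_0u$ and every $X_lu$.*

*Proof.* Define

$$
\mathcal J=\{l\in\mathcal S:\ x_j\in E\text{ for all }j\in\mathcal N_l\}.
$$

The field $E$ contains the target variables and the variables of all predecessors of $\mathcal J$. By Lemmas 3 and 4, with the sufficient set $\mathcal S$, membership in $E$ propagates backward from any unmeasured node. Thus $x_i\in E$ for all $i\in\mathcal W\cup\mathcal S$. This proves (a).

For $l\in\mathcal J$, we have $\dot x_l=f_l(x_{\mathcal N_l})\in E$. Hence $\mathcal I$ is sufficient. We claim that

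$$
1\ \text{ and }\ \dot x_l\ (l\in\mathcal I)\ \text{ are linearly independent over }E. \tag{13}
$$

A nontrivial relation would express some $\dot x_l$ through $1$ and the others. Then $\mathcal I\setminus\{l\}$ would be sufficient. Lemma 4 with $i=l$ would give $l\in\mathcal J$, contrary to $l\in\mathcal I$. This proves (13).

The vector field $X_0$ is well defined by (G1). If $u$ vanishes on the formal solution, then on that solution

$$
0=\dot u=X_0u+\sum_{l\in\mathcal I}(X_lu)\,\dot x_l .
$$

The values of $X_0u$ and $X_lu$ lie in $E$, because all their arguments do. By (13), they vanish. ∎

## 3. The lower bound for arbitrary observers

We use Federer's form of Sard's theorem [19, Theorem 3.4.3]. It implies that a smooth map between Euclidean domains sends the set where its derivative has rank at most $\rho$ to a set of Hausdorff dimension at most $\rho$.

**Proof of Theorem 2.** Closedness is relative to $\mathcal D$ throughout. The set $\Gamma$ is forward invariant. It is closed by continuous dependence on initial conditions.

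*Step 1: a relatively open piece of an invariant set.* Let $\Lambda\subseteq\Gamma$ be nonempty, closed, and forward invariant. For $p\in\Lambda$, let $e(p)$ be the least dimension of a smooth embedded submanifold that contains a relative neighborhood of $p$ in $\Lambda$. Let $e$ be the minimum of these dimensions, and let $\Lambda^\circ$ be the set where it is attained. This set is nonempty and relatively open.

If $p'$ is a forward image of $p$, the flow pulls a containing manifold at $p'$ back to one at $p$. Hence $e(p)\le e(p')$. It follows that $\Lambda\setminus\Lambda^\circ$ is closed and forward invariant.

*Step 2: the bound on this piece.* Around a point of $\Lambda^\circ$, choose a neighborhood $\mathcal V$ with smooth coordinates $(s,u)$, where $s\in\mathbb R^e$, such that

$$
\Lambda\cap\mathcal V\subseteq\Lambda^\circ\cap\{u=0\}.
$$

Suppose that a smooth function of $s$ vanishes on $\Lambda\cap\mathcal V$. Its gradient must vanish there too. Otherwise, the implicit function theorem would give a containing manifold of dimension $e-1$ at some point. Applying this repeatedly shows that its whole Taylor series vanishes at every point of $\Lambda\cap\mathcal V$.

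This applies to the error $z-\hat z$ on $\{u=0\}$. By forward invariance, it also applies to the components $\dot u(s,0)$ of the joint vector field. At each point of $\Lambda\cap\mathcal V$, the Taylor series of $x(s,0)$ and $w(s,0)$ therefore form a formal solution. Its derivation is given by the Taylor series of $\dot s(s,0)$.

By Proposition 1(a), the map $s\mapsto\pi(x(s,0))$ has rank at most $\nu+q$ at each such point. Federer's theorem and a countable cover give

$$
\dim_H\pi(\Lambda^\circ)\le\nu+q .
$$

*Step 3: exhaustion.* Consider all closed, forward invariant sets $\Lambda\subseteq\Gamma$ with $\dim_H\pi(\Gamma\setminus\Lambda)\le\nu+q$. This family contains $\Gamma$. Let $\Lambda_*$ be its intersection. By the Lindelöf property, $\Gamma\setminus\Lambda_*$ is a countable union of sets $\Gamma\setminus\Lambda$, so $\Lambda_*$ belongs to the family.

If $\Lambda_*$ were nonempty, Steps 1 and 2 would give the strictly smaller member $\Lambda_*\setminus\Lambda_*^\circ$. Hence $\Lambda_*=\emptyset$, which proves (5).

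*Step 4: consequences.* If $\nu<\nu_{\rm tr}$, then $\pi(\Gamma)$ is null in $\mathbb R^{\nu_{\rm tr}+q}$. Its preimage in $\mathbb R^n$ is null as well, which proves (a).

In (b), the $\omega$-limit set of the joint solution is compact and invariant, and the error vanishes on it. It therefore lies in $\Gamma$. By compactness, its projection to the $x$-space is $\Omega$, so (5) applies. ∎

## 4. Poles, rates, and trajectories

In the next lemma and the proofs of Theorems 3 and 4, we translate the equilibrium and the corresponding observer state to the origin.

**Lemma 5.** *Let $f(0)=0$, with $f$ regular at $0$. Suppose that formal series $T,g,h$ over a field $\Bbbk\supseteq\mathbb R$ satisfy (3), with $T(0)=0$. Then (6) holds for some $\mathcal J$, where $\chi$ is the characteristic polynomial of $N=(\partial g/\partial w)(0,0)$.*

*Proof.* Apply Proposition 1 with $s=x$. The gradients of the coordinates $x_i$ are independent, so part (a) gives $|\mathcal W_{\mathcal J}|\le\nu$.

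Let $\phi=x_{\mathcal T}-h(w,y)$. By part (b), every $X_0^k\phi$ vanishes on $w=T(x)$. Equation (3) gives $g(0,0)=0$, so $X_0$ vanishes at the origin. If $\bar A$ and $\ell$ are the linear parts of $X_0$ and $\phi$, the linear part of $X_0^k\phi$ is $\ell\bar A^k$. This map therefore vanishes on the tangent vectors to $w=T(x)$ at the origin.

Write $\mathcal Q=\mathcal Q_{\mathcal J}$. Consider the subspace on which the coordinates in $\mathcal U(\mathcal J)\cup\mathcal S$ vanish. By (G1) and the definition of $X_0$, it is invariant under $\bar A$, which acts on it as $\operatorname{diag}(A_{\mathcal Q\mathcal Q},N)$. Taking tangent vectors whose $x$-part is supported on $\mathcal Q$ gives

$$
C A_{\mathcal Q\mathcal Q}^k=HN^kB\qquad(k\ge0).
$$

Here $C$ reads the target coordinates of a vector supported on $\mathcal Q$, $H=(\partial h/\partial w)(0,0)$, and $B=(\partial T/\partial x_{\mathcal Q})(0)$.

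By the Cayley–Hamilton theorem, $CA_{\mathcal Q\mathcal Q}^k\,\chi(A_{\mathcal Q\mathcal Q})=0$ for all $k$. The pair $(A_{\mathcal Q\mathcal Q},C)$ is observable by (G2) and (O), so $\chi(A_{\mathcal Q\mathcal Q})=0$. By (O), the eigenvalues of $A_{\mathcal Q\mathcal Q}$ are distinct. Its minimal polynomial is thus $\chi_{\mathcal Q}$, which must divide $\chi$. ∎

**Proof of Theorem 3.** Necessity is Lemma 5, applied to the Taylor series of an exact observer. Sufficiency was proved in Methods. Formula (7) follows by taking $\nu=|\mathcal W_{\mathcal J}|$ and placing the roots of $\chi/\chi_{\mathcal Q_{\mathcal J}}$ in the required half-plane. ∎

**Proof of Theorem 4.** Suppose that $\nu\ge\nu_{\rm fast}$. Theorem 3 gives an exact observer with $N+\alpha I$ Hurwitz. The deviation $\eta=w-T(x)$ satisfies

$$
\dot\eta=\bigl(N+O(|x|+|\eta|)\bigr)\eta .
$$

On a small neighborhood, a quadratic Lyapunov function for $N+\alpha I$ gives $|\eta(t)|\le c|\eta(0)|e^{-\alpha t}$. Since $|\hat z-z|=O(|\eta|)$, the observer has rate $\alpha$.

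Conversely, suppose that observers of order $\nu$ exist at every rate.

*Step 1: approximate solutions of (3).* Choose $a>\|A\|$, in the Euclidean operator norm, so that $|f(x)|\le a|x|$ near zero. Fix an integer $m\ge1$, and take an observer of rate $\alpha>2ma$.

On homogeneous polynomial maps $V$ of degree $k$, consider the operator

$$
V\mapsto V'(x)Ax-NV .
$$

Each of its eigenvalues is a sum of $k$ eigenvalues of $A$ minus an eigenvalue of $N$. For $k\le2m$, these have positive real part, so the operator is invertible. Solving degree by degree gives a polynomial $T$ with $T(0)=0$ and

$$
T'(x)f(x)-g(T(x),x_{\mathcal S})=O(|x|^{2m+1}). \tag{14}
$$

Take a point $x^1$ with small norm $\varepsilon>0$, and put $\tau=\log(1/\varepsilon)/(2a)$. The network trajectory with $x(\tau)=x^1$ satisfies $|x(t)|\le\varepsilon^{1/2}$ on $[0,\tau]$. Start the observer at $T(x(0))$. Then $\eta=w-T(x)$ satisfies

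$$
\dot\eta=\bigl(N+O(|x|+|\eta|)\bigr)\eta+O(\varepsilon^m),\qquad \eta(0)=0 .
$$

Since $N$ is Hurwitz, a quadratic Lyapunov function gives $\eta=O(\varepsilon^m)$ uniformly on $[0,\tau]$. For small $\varepsilon$, the solution thus stays in the neighborhood from the definition of rate. Hence

$$
|\hat z(\tau)-z(\tau)|\le ce^{-\alpha\tau}\le c\varepsilon^m .
$$

Since $x^1$ was arbitrary, these two estimates yield

$$
x_{\mathcal T}-h(T(x),x_{\mathcal S})=O(|x|^m). \tag{15}
$$

Let $\Pi=\prod_{\mathcal Q\subseteq\mathcal X}\chi_{\mathcal Q}$. All roots of $\Pi$ have modulus less than $a$, whereas the eigenvalues of $N$ have real part less than $-\alpha$. Thus $\det\Pi(N)\ne0$.

*Step 2: a formal solution over an extension field.* Treat the Taylor coefficients of $T,g,h$, with $T(0)=0$, as unknowns. Each coefficient equation in (3) is a real polynomial equation in finitely many of them. Add one unknown $\zeta$ and the equation

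$$
\zeta\det\Pi(N)=1 .
$$

By (14) and (15), every finite subset of these equations has a real solution. They therefore generate a proper ideal in the polynomial ring of all the unknowns. The quotient by a maximal ideal containing it is a field $\Bbbk\supseteq\mathbb R$ over which all the equations hold.

Lemma 5 now gives a set $\mathcal J$ with $|\mathcal W_{\mathcal J}|\le\nu$ such that $\chi_{\mathcal Q_{\mathcal J}}$ divides the characteristic polynomial of $N$. Since $\Pi(N)$ is invertible, these two polynomials have no common root. Hence $\mathcal Q_{\mathcal J}=\emptyset$, and $\nu\ge\nu_{\rm fast}$. ∎

**Proof of Theorem 5.** Apply Proposition 1 with $s=x-x^0$. Part (a) gives $|\mathcal W_{\mathcal J}|\le\nu$.

Let $\phi=x_{\mathcal T}-h(w,y)$, and apply to it any word in $X_0$ and the $X_l$. By part (b), the restriction of the resulting function to $w=T(x)$ has zero Taylor series at $x^0$. All these restrictions are analytic on one ball $\mathcal B$ around $x^0$, so they all vanish on $\mathcal B$.

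By (G1), the equations of the nodes in $\mathcal U(\mathcal J)\cup\mathcal J$ do not involve $x_{\mathcal Q}$. The curve $(\tilde x_{\mathcal W_{\mathcal J}\cup\mathcal S}(t),w(t))$ therefore has velocity

$$
X_0+\sum_{l\in\mathcal S\setminus\mathcal J}\dot x_l(t)X_l .
$$

Every time derivative of $\phi$ along this curve is a linear combination of words applied to $\phi$. All of them vanish at $t=0$, because $\tilde x(0)\in\mathcal B$ and $w(0)=T(\tilde x(0))$. The curve is analytic in $t$, so $\phi$ vanishes throughout its interval of existence. This is the identity $\hat z(t)=\tilde x_{\mathcal T}(t)$. ∎

## References

[1] A. N. Montanari, C. Duan, L. A. Aguirre, and A. E. Motter, Functional observability and target state estimation in large-scale networks, *Proc. Natl. Acad. Sci. USA* **119**, e2113750119 (2022); arXiv:2201.07256.

[2] D. G. Luenberger, An introduction to observers, *IEEE Trans. Autom. Control* **16**, 596 (1971).

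[3] M. Darouach, Existence and design of functional observers for linear systems, *IEEE Trans. Autom. Control* **45**, 940 (2000).

[4] T. Fernando, H. Trinh, and L. Jennings, Functional observability and the design of minimum order linear functional observers, *IEEE Trans. Autom. Control* **55**, 1268 (2010).

[5] T. Fernando, Complete characterization of minimum-order functional observers from Darouach to Luenberger, arXiv:2609.37992 (2026).

[6] A. N. Montanari, L. Freitas, D. Proverbio, and J. Gonçalves, Functional observability and subspace reconstruction in nonlinear systems, *Phys. Rev. Research* **4**, 043195 (2022).

[7] R. Joly, Observation and inverse problems in coupled cell networks, *Nonlinearity* **25**, 657 (2012); arXiv:1103.1720.

[8] V. Andrieu and L. Praly, On the existence of a Kazantzis–Kravaris/Luenberger observer, *SIAM J. Control Optim.* **45**, 432 (2006).

[9] C. Kravaris and S. Venkateswaran, Functional observers with linear error dynamics for nonlinear systems, arXiv:2101.11148 (2021).

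[10] C. Kravaris, On functional observability of nonlinear systems and the design of functional observers with assignable error dynamics, arXiv:2501.00167 (2025).

[11] D. Aeyels, Generic observability of differentiable systems, *SIAM J. Control Optim.* **19**, 595 (1981).

[12] K. Tchoń, On some applications of transversality to system theory, *Systems Control Lett.* **4**, 149 (1984).

[13] T. Schmah and C. Stoica, Saari's conjecture is true for generic vector fields, arXiv:math/0510012 (2005).

[14] G. Conte, C. H. Moog, and A. M. Perdon, *Algebraic Methods for Nonlinear Control Systems*, 2nd ed. (Springer, 2007).

[15] L. M. Pecora and T. L. Carroll, Synchronization in chaotic systems, *Phys. Rev. Lett.* **64**, 821 (1990).

[16] A. Levant, Robust exact differentiation via sliding mode technique, *Automatica* **34**, 379 (1998).

[17] J.-C. Picard, Maximal closure of a graph and applications to combinatorial problems, *Management Sci.* **22**, 1268 (1976).

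[18] C.-T. Lin, Structural controllability, *IEEE Trans. Autom. Control* **19**, 201 (1974).

[19] H. Federer, *Geometric Measure Theory* (Springer, 1969).
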